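# Short Convergence Proof for the Expansive Simplex Relaxation of Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem for the expansive simplex relaxation of Lin and Fukushima. Under their linear independence assumption, a limit of stationary points of the relaxed problems is weakly stationary, and it is C-stationary if the complementarity function $F$ is nonzero there. The proof has two cases and rests on a few identities between multipliers. A normalization extends it to the weaker MPEC Mangasarian–Fromovitz constraint qualification. One clause of the original theorem, on the B-stationarity of limits of feasible iterates, can fail when $F$ vanishes at the iterates. We give a counterexample and prove a corrected clause. For twice continuously differentiable data, we also derive the second-order results of Lin and Fukushima under the MPEC linear independence constraint qualification.

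**Key Words.** Complementarity constraints, relaxation methods, weak stationarity, B-stationarity, C-stationarity, M-stationarity, constraint qualifications.

## 1. Introduction

Mathematical programs with equilibrium constraints (MPECs) arise when some variables of an optimization problem must solve an equilibrium problem that depends on the others; see Refs. 1–2. We deal with the problem

$$\min\ f(z),\tag{1a}$$
$$\text{s.t.}\quad g(z)\le 0,\qquad h(z)=0,\tag{1b}$$
$$F(z)\ge 0,\qquad y\ge 0,\qquad y^TF(z)=0,\tag{1c}$$

where $z=(x,y)\in R^{n+m}$ and $f,g,h,F$ are continuously differentiable, with values in $R,R^p,R^q,R^m$, respectively. Since (1c) violates the usual constraint qualifications, many methods solve a sequence of more regular problems instead. The limits of their stationary points were studied by Fukushima and Pang (Ref. 3) for smoothing, by Scholtes (Ref. 4) for regularization, and in Refs. 5–6 for penalization.

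Lin and Fukushima (Ref. 7) derived a relaxation of (1c) from a variational inequality on a growing simplex. Their main result, Theorem 3.3 of Ref. 7, describes the limits of its stationary points. Its proof, the only one known to us, goes through four levels of nested cases and then four more cases for the signs of the multipliers. The same authors later proposed a different relaxation (Ref. 8). For that scheme and the one of Scholtes, Hoheisel, Kanzow, and Schwartz (Refs. 9–10) weakened the MPEC linear independence constraint qualification (MPEC-LICQ) to the MPEC Mangasarian–Fromovitz constraint qualification (MPEC-MFCQ). Ref. 11 contains a recent result of this kind for a gap function reformulation.

Here, we prove the theorem of Ref. 7 with only two cases and without using any result from that paper. The main observation is that the combined multiplier $u$ of $\nabla F$ satisfies $u^TF=0$ at every stationary point of the relaxed problem. In the difficult case, all the components of $u$ that must vanish in the limit tend to one number, and this orthogonality forces the number to be zero. A single product identity then gives C-stationarity when $F$ is nonzero at the limit.

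Several ingredients are not ours. The regrouping of the multipliers, the distinction according to whether the first simplex constraint is active, and the summation used when it is inactive come from Ref. 7. The product identity is of a type familiar from penalty methods (Refs. 5–6). The normalization that extends the theorem to the MPEC-MFCQ follows Refs. 9–10. The second-order argument adapts the negative curvature directions of Refs. 3–4 and 7.

Our statement departs from the printed one in two respects, and a counterexample shows that the printed wording fails in both. First, the words "infinitely many $k$" refer to the subsequence that converges to the point in question, as they do in the original proof. Second, Ref. 7 asserts that a limit of stationary points that are feasible for (1) is B-stationary. Under the same linear independence assumption, we prove that such a limit is M-stationary, and that it is B-stationary if $F$ is nonzero at infinitely many of these points. All the other assertions are proved as stated.

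Section 2 describes the relaxation and derives the identities. Section 3 contains the convergence theorem and its extensions. Two counterexamples follow in Section 4, and Section 5 compares the two proofs.

## 2. Relaxed Problem and Its Multipliers

Let $e_1,\dots,e_m$ be the coordinate vectors of $R^m$, let $e$ be their sum, and put $e_0=0$ and $G(z)=y$. For a vector function $H$, the matrix $\nabla H$ has columns $\nabla H_i$. For a positive integer $k$, define

$$\phi_i^k(z)=(e/k+ke_i-y)^TF(z),\qquad i=0,1,\dots,m.\tag{2}$$

The relaxed problem of Ref. 7 is

$$\min\ f(z),\tag{3a}$$
$$\text{s.t.}\quad g(z)\le0,\qquad h(z)=0,\qquad y\ge0,\tag{3b}$$
$$\phi_i^k(z)\ge0,\qquad i=0,1,\dots,m.\tag{3c}$$

We write $\mathscr F$ for the feasible set of (1) and $\mathscr F_k$ for that of (3). Note that

$$\phi_i^k=\phi_0^k+kF_i,\qquad i=1,\dots,m.\tag{4}$$

The first result is from Ref. 7; we include its proof.

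**Theorem 2.1.** We have $\mathscr F\subseteq\mathscr F_k$ for all $k$. If $z^k\in\mathscr F_k$ and $z^k\to\bar z=(\bar x,\bar y)$ along a sequence of integers $k\to\infty$, then $\bar z\in\mathscr F$.

**Proof.** On $\mathscr F$, we have $\phi_i^k=(e/k+ke_i)^TF\ge0$. The limit $\bar z$ satisfies (3b) and

$$F_i(\bar z)=\lim\phi_i^k(z^k)/k\ge0,\qquad -\bar y^TF(\bar z)=\lim\phi_0^k(z^k)\ge0,$$

so it satisfies (1c). □

A point $z\in\mathscr F_k$ is stationary for (3) if there are multipliers $\lambda=(\lambda_0,\dots,\lambda_m)\ge0$, $\mu\ge0$, $\delta\ge0$, and $\gamma$ such that, for all indices,

$$\nabla L_k(z)=0,\qquad \lambda_i\phi_i^k(z)=0,\qquad \mu_jy_j=0,\qquad \delta_lg_l(z)=0,\tag{5}$$

where

$$L_k=f-\sum_{i=0}^m\lambda_i\phi_i^k-\mu^TG+\delta^Tg+\gamma^Th.$$

At such a point, put

$$a=\sum_{i=0}^m\lambda_i,\qquad u=\sum_{i=0}^m\lambda_i(e/k+ke_i-y),\qquad v=\mu-aF(z).\tag{6}$$

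In components,

$$u_i=k\lambda_i+a/k-ay_i,\qquad v_i=\mu_i-aF_i(z),\qquad i=1,\dots,m.\tag{7}$$

**Theorem 2.2.** At a stationary point of problem (3),

$$\nabla f=\nabla F\,u+\nabla G\,v-\nabla g\,\delta-\nabla h\,\gamma,\tag{8}$$
$$u^TF=0.\tag{9}$$

If $\phi_0^k>0$ at this point, then

$$e^Tu=a(k+m/k-e^Ty).\tag{10}$$

If $\phi_0^k=0$ at this point, then, for $i=1,\dots,m$,

$$u_iF_i=(1/k-y_i)aF_i,\qquad v_iy_i=-ay_iF_i,\tag{11}$$
$$(u_i-a/k)v_i\ge0.\tag{12}$$

**Proof.** The product rule turns $\nabla L_k=0$ into (8). By (2), (5), and (6),

$$u^TF=\sum_{i=0}^m\lambda_i\phi_i^k=0.$$

If $\phi_0^k>0$, then $\lambda_0=0$, and summing the $u_i$ in (7) gives (10).

If $\phi_0^k=0$, then $kF_i=\phi_i^k\ge0$ by (4), so $\lambda_iF_i=\mu_iy_i=0$ by (5). Hence, (7) gives (11) and

$$(u_i-a/k)v_i=(k\lambda_i-ay_i)(\mu_i-aF_i)=k\lambda_i\mu_i+a^2y_iF_i\ge0.\qquad\square$$

## 3. Limits of Stationary Points

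We use the same stationarity concepts as Ref. 7. Let $\bar z\in\mathscr F$. An index $i$ is biactive if $F_i(\bar z)=\bar y_i=0$, and $\bar z$ is nondegenerate if no index is biactive. The point $\bar z$ is weakly stationary if some $\bar w=(\bar u,\bar v,\bar\delta,\bar\gamma)$ satisfies

$$\nabla f(\bar z)=\nabla F(\bar z)\bar u+\nabla G(\bar z)\bar v-\nabla g(\bar z)\bar\delta-\nabla h(\bar z)\bar\gamma,\tag{13}$$
$$\bar\delta\ge0,\qquad \bar\delta^Tg(\bar z)=0,\tag{14a}$$
$$\bar u_iF_i(\bar z)=\bar v_i\bar y_i=0,\qquad i=1,\dots,m.\tag{14b}$$

Three stronger concepts require in addition that, for every biactive $i$:

- $\bar u_i\bar v_i\ge0$ (C-stationarity);
- $\bar u_i\bar v_i=0$, or both $\bar u_i>0$ and $\bar v_i>0$ (M-stationarity);
- $\bar u_i\ge0$ and $\bar v_i\ge0$ (strong stationarity).

Finally, $\bar z$ is B-stationary if $d^T\nabla f(\bar z)\ge0$ for every $d$ in the tangent cone of $\mathscr F$ at $\bar z$.

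Strong stationarity implies B-stationarity. Indeed, a tangent vector $d$ satisfies the linearized active constraints. It also satisfies $d^T\nabla F_i(\bar z)=0$ if $\bar y_i>0$, and $d^T\nabla G_i(\bar z)=0$ if $F_i(\bar z)>0$, because these functions then vanish on $\mathscr F$ near $\bar z$. So every term on the right of (13) has a nonnegative inner product with $d$.

From now on, $k$ ranges over an arbitrary infinite set of positive integers, so the results apply to every accumulation point of a sequence of stationary points. The next theorem is Theorem 3.3 of Ref. 7, with the second half of (b) corrected.

**Theorem 3.1.** Let $z^k$ be a stationary point of problem (3), and let $z^k\to\bar z$. Assume that the vectors

$$\nabla F_i(\bar z),\ \nabla G_i(\bar z)\ \ (1\le i\le m),\qquad \nabla g_l(\bar z)\ \ (g_l(\bar z)=0),\qquad \nabla h_r(\bar z)\ \ (1\le r\le q)\tag{15}$$

are linearly independent. Then, the following assertions hold for problem (1).

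(a) The point $\bar z$ is weakly stationary. It is C-stationary if $F(\bar z)\ne0$, and B-stationary if it is nondegenerate.

(b) Every $z^k$ that lies in $\mathscr F$ is B-stationary. If $z^k\in\mathscr F$ for infinitely many $k$, then $\bar z$ is M-stationary. If also $F(z^k)\ne0$ for infinitely many of these $k$, in particular if $F(\bar z)\ne0$, then $\bar z$ is B-stationary.

(c) If $\phi_0^k(z^k)>0$ for infinitely many $k$, then $\bar z$ is B-stationary.

**Proof.** By Theorem 2.1, $\bar z\in\mathscr F$. Quantities without a bar are taken at $z^k$, and we put $w^k=(u,v,\delta,\gamma)$. For large $k$, (4) and (5) give

$$F_i(\bar z)>0\Rightarrow\lambda_i=0,\qquad \bar y_i>0\Rightarrow\mu_i=0,\qquad g_l(\bar z)<0\Rightarrow\delta_l=0.\tag{16}$$

Thus, (8) expands the convergent sequence $\nabla f(z^k)$ in vectors that tend to the independent vectors (15). The coefficients therefore converge: $w^k\to\bar w$, and $\bar w$ satisfies (13) and (14a).

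(I) Suppose that $\phi_0^k(z^k)>0$ for infinitely many $k$. Along these $k$, (10) gives $a\to0$. By (7),

$$\bar u_i=\lim k\lambda_i\ge0,\qquad \bar v_i=\lim\mu_i\ge0,$$

and (16) gives (14b). So $\bar z$ is strongly stationary, which proves (c).

(II) Otherwise, $\phi_0^k(z^k)=0$ for all large $k$. Since $\bar y_iF_i(\bar z)=0$, it follows from (7), (11), and (16) that

$$v_i=-aF_i=\frac{u_iF_i}{y_i-1/k}\to0,\qquad\text{if }\bar y_i>0,\tag{17}$$

$$u_i-a/k=-ay_i=\frac{v_iy_i}{F_i}\to0,\qquad\text{if }F_i(\bar z)>0.\tag{18}$$

If $F(\bar z)=0$, then (17) already gives (14b). If $F(\bar z)\ne0$, then (18) shows that $a/k$ has a finite limit $b$, and that $\bar u_i=b$ whenever $F_i(\bar z)>0$. By (9),

$$0=\bar u^TF(\bar z)=b\,e^TF(\bar z),$$

so $b=0$. Hence, (14b) holds, and (12) gives $\bar u_i\bar v_i\ge0$ for all $i$.

At a nondegenerate point, weak and strong stationarity coincide. So (I) and (II) prove (a).

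For (b), let $z^k\in\mathscr F$. Since $\mathscr F\subseteq\mathscr F_k$, a vector $d$ tangent to $\mathscr F$ at $z^k$ satisfies the linearized active constraints of (3), and (5) gives $d^T\nabla f(z^k)\ge0$. Now, suppose that there are infinitely many such $k$. For them, $\phi_0^k(z^k)=e^TF(z^k)/k$, so (I) applies if $F(z^k)\ne0$ for infinitely many of them. Otherwise, $v=\mu\ge0$ for all large such $k$. Then $\bar v\ge0$, and $\bar v_i>0$ forces $y_i=0$, hence $u_i\ge0$, for large such $k$. This gives M-stationarity. □

Assumption (15) involves inactive constraints and requires $n\ge m$. It served only to make the multipliers converge, and it can be weakened. The MPEC-LICQ holds at $\bar z$ if the gradients of those functions $F_i,G_i,g_l,h_r$ that vanish at $\bar z$ are linearly independent there. The MPEC-MFCQ holds if no nonzero $\bar w$ satisfying (14a)–(14b) makes the right side of (13) zero. Independence of (15) implies the MPEC-LICQ, which implies the MPEC-MFCQ.

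**Corollary 3.1.** Theorem 3.1 remains true if the independence of (15) is replaced by the MPEC-MFCQ at $\bar z$.

**Proof.** Suppose that $\|w^k\|\to\infty$ along a subsequence. Divide all the multipliers, and hence $a,u,v$, by $\|w^k\|$. Along a further subsequence, $w^k/\|w^k\|$ tends to a unit vector $\bar w$, which satisfies (14a). Parts (I) and (II) derived (14b) from the convergence of $(u,v)$ and from (7), (9)–(11), and (16). The scaling preserves these relations, so $\bar w$ satisfies (14b). Dividing (8) by $\|w^k\|$ shows that the right side of (13) is zero, contrary to the MPEC-MFCQ.

Hence, $\{w^k\}$ is bounded. The proof of Theorem 3.1 applies to any subsequence along which it converges. For (b) and (c), we choose this subsequence within the infinite set named in the hypothesis. □

The same multipliers yield Theorems 3.4 and 3.5 of Ref. 7, with the MPEC-LICQ in place of (15). Let $\mathscr T_k$ be the subspace orthogonal to the gradients of all the constraints of (3) that are active at $z^k$, including the equalities. Upper level strict complementarity means that some solution of (13)–(14) has $\bar u_i\bar v_i\ne0$ for all biactive $i$.

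**Theorem 3.2.** Let $f,g,h,F$ be twice continuously differentiable. Let $z^k$ be a stationary point of problem (3), let $z^k\to\bar z$, and let the MPEC-LICQ hold at $\bar z$. For multipliers satisfying (5) and a constant $\alpha$ independent of $k$, consider the inequality

$$d^T\nabla^2L_k(z^k)d\ge-\alpha\|d\|^2.\tag{19}$$

(a) If (19) holds for all $k$ and all $d\in R^{n+m}$, then $\bar z$ is B-stationary.

(b) If (19) holds for all $k$ and all $d\in\mathscr T_k$, and $F(\bar z)\ne0$, then $\bar z$ is M-stationary. If upper level strict complementarity also holds, then $\bar z$ is B-stationary.

**Proof.** By the proof of Corollary 3.1, we may assume that $w^k\to\bar w$, where $\bar w$ satisfies (13)–(14), and that $\bar u_i\bar v_i\ge0$ for all $i$ if $F(\bar z)\ne0$. In $\nabla^2L_k$, the coefficients of $\nabla^2F_i,\nabla^2g_l,\nabla^2h_r$ are the bounded numbers $-u_i,\delta_l,\gamma_r$. Therefore, uniformly in $k$,

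$$d^T\nabla^2L_k(z^k)d=2a\sum_{i=1}^m(d^T\nabla F_i)(d^T\nabla G_i)+O(\|d\|^2).\tag{20}$$

If $\bar w$ has the signs required for strong stationarity, we are done. Otherwise, take a biactive $j$ with $\min\{\bar u_j,\bar v_j\}<0$. By (7),

$$ay_j\ge-u_j,\qquad aF_j\ge-v_j,\tag{21}$$

so $a\to\infty$.

Let $\mathscr A$ be the list of the functions $F_i,G_i,g_l,h_r$ that vanish at $\bar z$, with $F_j$ and $G_j$ omitted. Given $s,t$ with $st<0$, the MPEC-LICQ provides a vector $\bar d$ that is orthogonal to the gradients of $\mathscr A$ at $\bar z$ and satisfies

$$\bar d^T\nabla F_j(\bar z)=s,\qquad \bar d^T\nabla G_j(\bar z)=t.$$

For each $i\ne j$, the list $\mathscr A$ contains $F_i$ or $G_i$. So, for any sequence $d^k\to\bar d$, (20) gives

$$(d^k)^T\nabla^2L_k(z^k)d^k=2a(st+o(1))+O(1)\to-\infty.\tag{22}$$

(a) With $s=1$, $t=-1$, and $d^k=\bar d$, (22) contradicts (19).

(b) If $\bar w$ violates the M-stationarity condition, we can choose $j$ with $\bar u_j<0$ and $\bar v_j<0$. Take $s=\bar v_j$ and $t=-\bar u_j$. By (13)–(14), $\bar d^T\nabla f(\bar z)=0$. Since $\bar u_j\ne0$, the gradients of $f$ and of the members of $\mathscr A$ are independent at $\bar z$. Let $d^k$ be the projection of $\bar d$ onto the orthogonal complement of these gradients at $z^k$. By independence, $d^k\to\bar d$.

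For large $k$, (21) gives $y_j>0$ and $F_j>0$. So every $G_i$ or $g_l$ active at $z^k$ belongs to $\mathscr A$. If $\phi_i^k$ is active and $i\ge1$, then $F_i\le0$ by (4). In that case, $F_i\in\mathscr A$ and

$$(d^k)^T\nabla\phi_i^k=(d^k)^T\nabla\phi_0^k.$$

The equation $(d^k)^T\nabla L_k=0$ thus reduces to $a(d^k)^T\nabla\phi_0^k=0$. Hence, $d^k\in\mathscr T_k$, and (22) contradicts (19).

Finally, the MPEC-LICQ makes $\bar w$ unique, so M-stationarity and upper level strict complementarity together give strong stationarity. □

## 4. Counterexamples

In both problems below, the vectors (15) are linearly independent at the origin.

**Problem 4.1.** Let $n=m=1$ and $F(x,y)=x$:

$$\min\ -x,\qquad\text{s.t.}\quad x\le1,\quad x\ge0,\quad y\ge0,\quad xy=0.$$

The point $z^k=(0,2/k)$ belongs to $\mathscr F$. Since $\phi_0^k=(1/k-y)x$,

$$\nabla f(z^k)=(-1,0)^T=k\nabla\phi_0^k(z^k).$$

So $z^k$ is stationary for (3), with $\lambda_0=k$ and all other multipliers zero. Its limit $(0,0)$ is not B-stationary, because $(1,0)^T$ is a feasible descent direction. This disproves the second half of Theorem 3.3(b) in Ref. 7.

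The argument given there passes to the limit in multipliers whose signs are unrestricted at indices that become biactive only in the limit. That B-stationarity can be lost in this way is a known phenomenon; see, for example, Ref. 12.

The point $(1,0)$ is also stationary for (3), with $\delta=1$, and $\phi_0^k(1,0)>0$. Take $(1,0)$ for odd $k$ and $(0,2/k)$ for even $k$. Then $\phi_0^k$ is inactive infinitely often, while the origin is still an accumulation point. So the hypothesis of (c) must refer to the convergent subsequence.

**Problem 4.2.** Let $n=m=2$ and $F(x,y)=x$:

$$\min\ x_1-x_2-y_1-y_2,\qquad\text{s.t.}\quad x\ge0,\quad y\ge0,\quad x^Ty=0.$$

At $x^k=(1/k,1/k)$ and $y^k=(0,2/k)$, we have

$$\phi_0^k=0,\qquad \phi_1^k=\phi_2^k=1,\qquad \nabla f=k\nabla\phi_0^k.$$

These points are therefore stationary for (3). They tend to the origin, where the unique multipliers are $\bar u=(1,-1)$ and $\bar v=(-1,-1)$. Since $\bar u_1\bar v_1<0$, the origin is not C-stationary. Thus, the condition $F(\bar z)\ne0$ cannot be dropped from Theorem 3.1(a).

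## 5. Concluding Remarks

When $\phi_0^k$ is active, the proof in Ref. 7 follows the active sets of $F$ and $G$ along subsequences. It does so first to obtain weak stationarity and again to find the sign of each product $\bar u_i\bar v_i$. Relations (9), (11), and (12) hold whatever these active sets are, which is why both case analyses disappear. These relations are also preserved by positive scaling of the multipliers, which gives the extension to the MPEC-MFCQ.

As in Ref. 7, the results concern exact stationary points of (3). The identities use exact complementary slackness, so approximate stationary points would need a separate analysis.
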